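\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\alg}{\overline{\mathbb{Q}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\ideal}[1]{\langle #1\rangle}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\Br}{Br}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\Sat}{Sat}

\title{Strong Linear Loop Synthesis over the Integers Is Decidable}
\author{Claude}
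\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Loop synthesis takes a set of polynomial equations and asks for a program
loop that maintains them. In its strong form, the equations must generate
the ideal of all polynomial invariants of the loop. Kenison, Kov\'acs and
Varonka solved this problem for toric ideals, using loops with rational
coefficients.

We give an algorithm that takes an arbitrary polynomial ideal and decides
whether it is the invariant ideal of a single-path linear loop, in the
same variables, with integer coefficients and integer initial values. If
so, the algorithm constructs the loop. This answers a question left open
by Ait El Manssour, Kenison, Shirmohammadi and Varonka. The algorithm works
over every finitely generated ring of algebraic numbers, and it allows
congruence conditions on the loop and a prescribed initial vector. We do
not bound its running time. For toric ideals we also give an explicit
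criterion, which determines the least number of primes that must occur in
the denominators of a loop.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{loop invariant} is a relation among program variables that is true
whenever control reaches the head of a loop. The polynomial invariants of a
loop form an ideal, its \emph{invariant ideal}, and computing this ideal is
a classical task in program verification. \emph{Loop synthesis} is the
converse task: the ideal is the specification, and we look for the program.

\smallskip\noindent\textbf{Linear Loop Synthesis.}
A \emph{linear loop} $(M,s)$ in the variables $x=(x_1,\dots,x_d)$ is a program
\[
  x\leftarrow s;\quad \textbf{while } \star \textbf{ do } x\leftarrow Mx ,
\]
where $M$ is a $d\times d$ matrix, possibly singular, and the guard $\star$
is ignored. The loop is \emph{over} a ring $\cR$ if all entries of $M$ and
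$s$ lie in $\cR$. Given an ideal $I$, \emph{weak synthesis} asks for a loop
with infinitely many states whose invariant ideal contains $I$.
\emph{Strong synthesis} asks for a loop whose invariant ideal equals $I$.

Kenison, Kov\'acs and Varonka~\cite{KKV} treated ideals $I$ generated by pure
difference binomials. If $L$ is the lattice spanned by the exponent vectors,
their main theorem gives a diagonal loop over $\Q$ whose invariant ideal is
the toric ideal $I_{\Sat(L)}\supseteq I$. This solves strong synthesis
when $I$ is toric. For arbitrary ideals, strong synthesis with an invertible
matrix over the algebraic closure $\alg$ is decidable~\cite{AKSVW}. Over
$\Z$, Ait El Manssour, Kenison, Shirmohammadi and Varonka~\cite{AKSV} showed
that weak synthesis is undecidable, and they left the decidability of strong
synthesis open.

\smallskip\noindent\textbf{Integer Loops.}
Integrality imposes a condition at every prime, on the matrix as well as on
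the initial vector. An ideal can have a rational loop and a Zariski-dense
set of integer zeros, and still have no integer loop. Our running examples
show two ways in which this happens. They are explained in
Example~\ref{ex:revisit}.

\begin{example}\label{ex:pell}
The ideal $I_1=\ideal{x^2-2y^2-1,\ z^2-3w^2-1}$ is the invariant ideal of the
integer loop that starts at $(1,0,1,0)$ and repeats
\[
 (x,y,z,w)\leftarrow(3x+4y,\ 2x+3y,\ 2z+3w,\ z+2w).
\]
The ideal $I_2=\ideal{x^2-2y^2-1,\ z^2-2w^2-1}$ is the invariant ideal of a
rational loop, and its integer zeros are dense. It is not the invariant
ideal of an integer loop.
\end{example}

\begin{example}\label{ex:34}
The ideal $I_3=\ideal{(x^2-34y^2)^2-81}$ defines two conics, each with
infinitely many integer points. It is the invariant ideal of the loop that
starts at $(3,0)$ and repeats $(x,y)\leftarrow\frac13(5x+34y,\ x+5y)$. Again
there is no integer loop.
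\end{example}

\noindent\textbf{Our Contributions.}
Our main result removes every restriction on the input ideal and lets the
user choose the ring of coefficients.

\begin{theorem}\label{thm:main}
There is an algorithm that takes generators of a finitely generated subring
$\cR\subset\alg$, for instance $\cR=\Z$, and generators of an ideal
$I\subseteq\alg[x_1,\dots,x_d]$. It decides whether $I$ is the invariant ideal
of a linear loop $(M,s)$ over $\cR$ in the variables $x_1,\dots,x_d$, and if so
it constructs such a loop.

The same holds if the input also prescribes the residues of the entries of
$M$ and $s$ modulo a positive integer, or the vector $s$, or both.
\end{theorem}

For toric ideals the answer has a closed form. Let $A$ be an integer matrix
with $d$ columns. Its toric ideal $I_A$ is generated by the binomials
$x^u-x^{u'}$ with $Au=Au'$. Write $\ell(A)$ for the dimension of the largest
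linear subspace in the real cone spanned by the columns of $A$.

\begin{theorem}\label{thm:toric}
Let $\cR\subset\alg$ be a finitely generated ring. If the unit group $\cR^*$
has rank at least $\ell(A)$, then $I_A$ is the invariant ideal of a diagonal
loop over $\cR$ with initial vector $(1,\dots,1)$. Otherwise no linear loop
over $\cR$, even one with additional variables, has $I_A$ as the ideal of
relations among $x_1,\dots,x_d$.
\end{theorem}

Thus $I_A$ has a loop over $\Z[1/N]$ exactly when $N$ has at least $\ell(A)$
distinct prime factors. This is the main theorem of~\cite{KKV} with the
optimal number of primes in the denominators.

Section~\ref{sec:procedure} describes the procedure behind
Theorem~\ref{thm:main}. Its last step is a Diophantine problem, which we solve
in Section~\ref{sec:points}. Section~\ref{sec:further} proves
Theorem~\ref{thm:toric}, and shows that synthesis over $\Z$ becomes
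undecidable when the initial vector is constrained by affine equations.
Section~\ref{sec:conclusion} discusses related work.

\section{Preliminaries}\label{sec:prelim}

\subsection{Loop Invariants}
We identify varieties and algebraic groups with their $\alg$-points, and
``dense'' means Zariski dense unless we say otherwise. The \emph{orbit
closure} of a loop $(M,s)$ is the Zariski closure of $\{M^js:j\ge0\}$. The
invariant ideal is its vanishing ideal, and it is
computable~\cite{KZ,AKSV}. If $M$ is invertible, the closure of
$\{M^j:j\ge0\}$ in $\GL_d$ is a commutative group $H_M$. We say that $M$
\emph{generates} $H_M$. The orbit closure is then $\overline{H_Ms}$.

\subsection{Congruence Classes}
Throughout, $K$ is a number field and $R$ is its ring of $S$-integers, for a
finite set $S$ of primes. For a finite extension $L/K$, let $R_L$ be the
integral closure of $R$ in $L$. Ideal factorisations, class groups, the
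finitely generated group $R_L^*$, and linear algebra over $R$ are all
computable~\cite{Cohen}. We write $g\equiv1\pmod N$ to mean that the matrix
$g-1$ has entries in $NR$.

A \emph{class} in $K^m$ is a coset of a finitely generated $R$-submodule that
spans $K^m$. A class $\Lambda$ has the following elementary properties.
\begin{enumerate}
\item[(C1)] If $\mathcal A\subseteq K^m$ is an affine subspace and
$\phi\colon\mathcal A\to K^{m'}$ is a surjective affine map, then
$\phi(\Lambda\cap\mathcal A)$ is empty or a class, and it is computable.
\item[(C2)] For each nonzero prime $\fp$ of $R$, the closure $\Lambda_\fp$ of
$\Lambda$ in $K_\fp^m$ is compact and open. It equals the set of
$\fp$-integral vectors for all $\fp$ outside a computable finite set. A point
of $K^m$ lies in $\Lambda$ if and only if it lies in every $\Lambda_\fp$.
\item[(C3)] There is a computable $N\ge1$ such that $g\Lambda\subseteq\Lambda$
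whenever $g\equiv1\pmod N$.
\end{enumerate}

\subsection{Algebraic Groups and Tori}
We refer to~\cite{Borel} for linear algebraic groups. A \emph{$K$-group} is
one defined over $K$. We write $G^\circ$ for the identity component of $G$
and $Z_G(M)$ for a centraliser. A connected $K$-group is unirational over $K$
and has a maximal torus defined over $K$~\cite[Theorem~18.2]{Borel}. We use
without comment that irreducible components, images, first-order definable
sets over $\alg$, and character groups of tori are computable;
see~\cite{deGraaf}.

Let $T\subseteq\GL_d$ be a $K$-torus, split by a finite Galois extension $L$,
with character group $X^*(T)$. An element $t$ generates $T$ if and only if
the map $\chi\mapsto\chi(t)$ is injective on $X^*(T)$. The \emph{unit group}
of $T$ is
\[
 U(T)=\{t\in T(K): \text{all eigenvalues of $t$ lie in } R_L^*\}
     =\operatorname{Hom}_{\Gal(L/K)}(X^*(T),R_L^*).
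\]
It is finitely generated and computable, and $K$-homomorphisms of tori map
units to units. We call $T$ \emph{unit-generated} if some element of $U(T)$
generates $T$.

\begin{lemma}\label{lem:tori}
Let $T\subseteq\GL_d$ be a $K$-torus.
\begin{enumerate}
\item[(a)] It is decidable whether $T$ is unit-generated.
\item[(b)] Let $\theta\colon\cG\to T$ be a surjective $K$-homomorphism from a
connected $K$-group. There are a $K$-homomorphism $\psi\colon T\to\cG$ and
$e\ge1$ with $\theta(\psi(t))=t^e$ for all $t$.
\item[(c)] There is $D\ge1$ with the following property. If $t\in T(K)$ has
eigenvalues in $R_L$ and $\det t$ is coprime to $DN$ in $R$, then
$t^k\equiv1\pmod N$ for some $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each generator $t_i$ of $U(T)$ gives a linear map
$\beta_i\colon X^*(T)\otimes\Q\to R_L^*\otimes\Q$. We must decide whether some
integer combination $\sum k_i\beta_i$ is injective. This holds if and only if
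the combination with indeterminate coefficients has full column rank.

(b) A maximal $K$-torus $T'$ of $\cG$ maps onto $T$. By Maschke's theorem, the
inclusion $X^*(T)\otimes\Q\to X^*(T')\otimes\Q$ has a Galois-equivariant
retraction. Clearing its denominators gives $\psi$.

(c) The matrices in $T(K)$ span a product of number fields. The integral
closure $\mathcal O$ of $R$ in this algebra is a finitely generated
$R$-module, so $D\mathcal O\subseteq\Mat_d(R)$ for some $D$. By the
Cayley--Hamilton theorem, $t$ is a unit of the finite ring
$\mathcal O/DN\mathcal O$. Hence $t^k\in1+DN\mathcal O$ for some $k\geq1$.
\end{proof}

\subsection{Contractions and Rigid Sets}
Let a connected $K$-group $\cG\subseteq\GL(E)$ preserve a $K$-subspace $E_+$.
A \emph{contraction} of $E_+$ is a cocharacter
$\lambda\colon\mathbb G_m\to\cG$ that has positive weights on $E_+$ and acts
trivially on $E/E_+$. The matrix $\lambda(c)$ is then polynomial in $c$, and
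$\lambda(0)$ is a projection with kernel $E_+$. If a contraction exists, then
one exists over $K$: conjugate it into a maximal $K$-torus and multiply its
Galois conjugates.

A subset of a vector space is \emph{rigid} if every polynomial map from $\alg$
to its Zariski closure is constant. We shall use Stiemke's lemma: finitely
many rational vectors either satisfy a linear relation with all coefficients
positive, or admit a rational linear form that is nonnegative on all of them
and positive on at least one.

\begin{lemma}\label{lem:rigid}
Let a connected group $T\subseteq\GL(E)$ preserve a rigid set $B$ that spans
$E$. Then $T$ is a torus, and its weights $\omega_1,\dots,\omega_r$ on $E$
satisfy $\prod_j\omega_j^{a_j}=1$ for some positive integers $a_j$.
\end{lemma}

\begin{proof}
If $\exp(\eta)\in T$ is unipotent, then $c\mapsto\exp(c\eta)b$ is a polynomial
map to $B$ for each $b\in B$. These maps are constant, so $\eta=0$. A
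connected group without nontrivial unipotent elements is a torus. In the same
way, every cocharacter of $T$ with nonnegative weights is trivial. Now apply
Stiemke's lemma.
\end{proof}

\section{From polynomial ideals to integer loops}\label{sec:procedure}

We first outline the procedure and then justify each step.

\subsection*{Loop Synthesis Procedure}
\begin{description}
\item[Input] An ideal $I$ and a ring $\cR$, with optional side conditions.
\item[Step 1] Split off the transient states. This leaves finitely many
instances in which the update matrix is invertible.
\item[Step 2] Restrict attention to diagonalisable update matrices.
\item[Step 3a] Compute the linear symmetry group of the variety, and find its
\emph{admissible} components.
\item[Step 3b] Attach a torus $Q_C$ to each admissible component $C$, and keep
$C$ if $Q_C$ is unit-generated.
\item[Step 4] Decide whether a remaining component contains the matrix of a
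\emph{regular pair} that meets the integrality conditions.
\item[Output] A loop with invariant ideal $I$, or the answer that none exists.
\end{description}

\subsection*{Input}
Let $K$ be the field of fractions of $\cR$ and put $R=\mathcal O_K\cR$. This is
the ring of $S$-integers, where $S$ is the set of primes at which some
generator of $\cR$ has negative valuation. Writing an integral basis of $K$ as
rational polynomials in the generators, we find $N_0\ge1$ with
$N_0\mathcal O_K\subseteq\cR$, and so $N_0R\subseteq\cR$. Hence $\cR$ is a
computable finite union of classes, and so is every residue class of $\cR$
modulo an integer.

We reject $I$ unless it is radical and its variety $V$ is nonempty and defined
over $K$. It now suffices to decide whether a given class
$\Lambda\subseteq\Mat_d(R)\oplus R^d$ contains a loop with orbit closure $V$. A
prescribed initial vector is treated at the end of the section.

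\subsection*{Step 1: Transient states}
A \emph{reduced instance} consists of a variety $V$ over $K$ that spans
$\alg^d$, where $d\ge1$, and a class $\Lambda$ in $\Mat_d(K)\oplus K^d$ all of
whose matrices have eigenvalues integral over $R$. A \emph{solution} is a pair
$(M,v)\in\Lambda$ with $M$ invertible and with orbit closure $V$.

\begin{lemma}\label{lem:transient}
Whether a class $\Lambda\subseteq\Mat_d(R)\oplus R^d$ contains a loop with orbit
closure $V$ can be decided by solving finitely many computable reduced
instances.
\end{lemma}

\begin{proof}
Suppose that $(M,s)$ is such a loop. Let $t^kp(t)$, with $p(0)\ne0$, be the
monic polynomial of least degree whose value at $M$ annihilates $s$. Let $W$
be the span of $\{M^js:j\ge k\}$. Then $M$ is invertible on $W$, and the points
$p_j=M^js$ with $j<k$ are linearly independent modulo $W$. They are therefore
isolated points of $V$. The remaining set
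$V'=V\setminus\{p_0,\dots,p_{k-1}\}$ is the orbit closure of $(M|_W,M^ks)$, and
it spans $W$.

We enumerate all sequences $p_0,\dots,p_{k-1}$, with $k\ge0$, of isolated
$K$-points of $V$ such that the remaining set $V'$ is nonempty and the $p_j$
are independent modulo the span $W$ of $V'$. For $k\ge1$, let $\mathcal A$ be
the affine space of pairs $(M,s)$ with
\[
 MW\subseteq W,\qquad s=p_0,\qquad Mp_j=p_{j+1}\ \ (j<k-1),\qquad Mp_{k-1}\in W,
\]
and put $\phi(M,s)=(M|_W,Mp_{k-1})$. For $k=0$, let $\mathcal A$ be defined by
$MW\subseteq W$ and $s\in W$, and put $\phi(M,s)=(M|_W,s)$. In both cases
$\phi$ is an affine surjection onto $\End(W)\oplus W$.

By (C1), the set $\Lambda'=\phi(\Lambda\cap\mathcal A)$ is empty or a class. Its
matrices are restrictions of matrices over $R$, so their eigenvalues are
integral. We discard the sequence if $\Lambda'$ is empty, and otherwise accept
if $W=0$. In the remaining case $(V',\Lambda')$ is a reduced instance. Any
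preimage in $\Lambda\cap\mathcal A$ of a solution has orbit closure $V$.
Conversely, by the first paragraph, every loop with orbit closure $V$ arises
in this way.
\end{proof}

Until the Output step we fix a reduced instance $(V,\Lambda)$ and put
$n=\dim V$. By (C3) there is an integer $N$ such that
\begin{equation}\label{eq:stable}
 (M,v)\in\Lambda \text{ and } z\equiv1\pmod N
 \quad\Longrightarrow\quad (Mz,v)\in\Lambda .
\end{equation}
Since $V$ spans $\alg^d$, the vector $v$ of a solution is cyclic for $M$.

\subsection*{Step 2: Diagonalisable updates}

\begin{lemma}\label{lem:diag}
If $(M,v)$ is a solution, then there is a solution $(M',v)$ in which $M'$ has
$d$ distinct eigenvalues.
\end{lemma}

\begin{proof}
Write the Jordan decomposition as $M=M_s\exp(\eta)$, with $M_s$ semisimple and
$\eta$ nilpotent, both over $K$. Then $H_M=H_{M_s}\exp(\alg\eta)$, so $V$ is the
closure of
\[
 \{\delta\exp(t\eta)v:\delta\in H_{M_s},\ t\in\alg\}.
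\]
Let $v_i$ be the components of $v$ in the eigenspaces of $M_s$. As $v$ is
cyclic, the nonzero vectors $\eta^jv_i$ form a basis. Hence
$K^d=\bigoplus_{j\ge0}K[M_s]\eta^jv$. Let $\mu(c)$ act on the $j$th summand as
multiplication by $c^j$. This matrix is polynomial in $c$ and commutes with
$M_s$. Moreover $\mu(1)=1$, $\mu(c)v=v$ and $\mu(c)\eta=c\eta\mu(c)$.

Choose a prime number $p$ above which all eigenvalues of $M$ have valuation
zero, and which divides neither $N$ nor the denominators of $\mu$. Some power
$c>1$ of $p$ satisfies $\mu(c)\equiv1\pmod N$. Put $M'=M\mu(c)$. Then
$(M',v)\in\Lambda$, and induction on $j$ gives
\[
 M'^{\,j}v=M_s^j\exp\Bigl(\frac{c^j-1}{c-1}\,\eta\Bigr)v .
\]
Valuations above $p$ show that no nontrivial character of
$H_{M_s}\times\mathbb G_m$ is trivial on $(M_s,c)$. So the powers of $(M_s,c)$
are dense in this group, and $(M',v)$ has orbit closure $V$.

Finally, $M'=\exp(a\eta)M_s\mu(c)\exp(-a\eta)$ with $a=1/(1-c)$. Thus $M'$ is
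diagonalisable. It has a cyclic vector, so its eigenvalues are distinct.
\end{proof}

\subsection*{Step 3a: Admissible components}
We compute the $K$-group $G=\{g\in\GL_d:gV=V\}$. Let $\Delta(M,v)$ be the
product of $\det(v,Mv,\dots,M^{d-1}v)$ and the discriminant of the
characteristic polynomial of $M$. If $M\in G$ and $\Delta(M,v)\ne0$, then
$Z_G(M)$ is diagonal in an eigenbasis of $M$, and $v$ has no zero coordinate
in that basis. Hence $T_M=Z_G(M)^\circ$ is a torus, and $v$ has trivial
stabiliser in it.

All elements of a connected component $C$ of $G$ permute the irreducible
components of $V$ in the same way. We call $C$ \emph{admissible} if this
permutation is transitive and some $(M,v)\in C\times V$ satisfies
$\Delta(M,v)\ne0$ and $\dim T_M\ge n$. This is a decidable condition over
$\alg$. A \emph{regular pair} is any $(M,v)\in C\times V$ with $C$ admissible
and $\Delta(M,v)\neq0$. If no component is admissible we reject the instance,
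as Theorem~\ref{thm:criterion} will justify.

\begin{lemma}\label{lem:regular}
Let $(M,v)$ be a regular pair. Then $\dim T_M=n$, the set
$\bigcup_{j\ge0}M^jT_Mv$ is dense in $V$, the orbit $G^\circ v$ is dense in a
component of $V$, and the stabiliser of $v$ in $G^\circ$ is connected.
\end{lemma}

\begin{proof}
Let $C$ be the component containing $M$, let $M_0\in C$ witness its
admissibility, and let $\mathfrak g$ be the Lie algebra of $G$. Consider the map
\[
 G^\circ\times T_{M_0}\to C,\qquad (g,t)\mapsto gM_0tg^{-1}.
\]
After translation by $M_0^{-1}$, its differential at $(1,1)$ has image
$(\Ad M_0^{-1}-1)\mathfrak g+\ker(\Ad M_0-1)$. This is all of $\mathfrak g$,
because $\Ad M_0$ is semisimple. So the map is dominant. Every point of its
image is centralised by a conjugate of $T_{M_0}$. The condition
$\dim Z_G(g)=\dim\ker(\Ad g-1)\ge n$ is closed in $g$, so it holds on all of $C$.

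It follows that $T_Mv\subseteq V$ is irreducible of dimension
$\dim T_M\ge n$. Hence $\dim T_M=n$, and $T_Mv$ is dense in a component of
$V$. So is $G^\circ v$, because $G^\circ$ preserves each component.
Transitivity gives the density of $\bigcup_jM^jT_Mv$.

Let $F$ be the stabiliser of $v$ in $G^\circ$. We have $T_M\cap F=1$ and
$\dim G^\circ=n+\dim F$. As $F'$ ranges over the components of $F$, the sets
$T_MF'$ are therefore disjoint, constructible and dense in $G^\circ$. So there
is only one component.
\end{proof}

\subsection*{Step 3b: The torus of a component}
Suppose that $G$ has an admissible component. Let $W_+\subseteq\alg^d$ be the
common kernel of all linear forms that have no zero on $V$. This subspace is
computable, defined over $K$, and stable under $G$. Put $W_0=\alg^d/W_+$, and
let
\[
 \pi\colon\alg^d\to W_0,\qquad \rho\colon G\to\GL(W_0),\qquad Q=\rho(G^\circ)
\]
be the projection, the induced action, and the image of $G^\circ$. For an
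admissible $C$, let $Q_C$ be the identity component of the centraliser of
$\rho(C)$ in $Q$. The next lemma separates the directions in which a loop may
grow freely from those in which it must multiply by units.

\begin{lemma}\label{lem:quotient}
Let $(M,v)$ be a regular pair with $M\in C$.
\begin{enumerate}
\item[(a)] The torus $T_M$ contains a contraction of $W_+$, and $\pi(V)$ is rigid.
\item[(b)] The group $Q$ is a torus, and its weights on $W_0$ satisfy a relation
with all exponents positive.
\item[(c)] We have $\rho(T_M)=Q_C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take coordinates $y_1,\dots,y_d$ that diagonalise $M$, and let $\chi_i$ be
the corresponding characters of $Z_G(M)$. Among the cocharacters $\lambda$ of
$T_M$ with nonnegative weights, choose one for which
$J=\{i:\langle\chi_i,\lambda\rangle=0\}$ is minimal. No cocharacter $\nu$ has
weights that are nonnegative on $J$ and positive somewhere on $J$, since
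$\nu\lambda^k$ would contradict minimality for large $k$. By Stiemke's lemma,
$\prod_{i\in J}\chi_i^{a_i}$ is trivial on $T_M$ for some positive integers
$a_i$. After multiplying the $a_i$ by the index of $T_M$, it is trivial on
$Z_G(M)$. The set $Z_G(M)v$ is dense in $V$ by Lemma~\ref{lem:regular}, so
\begin{equation}\label{eq:monomial}
 \prod_{i\in J}y_i^{a_i}\quad\text{is a nonzero constant on }V .
\end{equation}
In particular, the forms $y_i$ with $i\in J$ have no zero on $V$.

Conversely, let $h$ be a linear form with no zero on $V$. For $y\in V$, the
polynomial $c\mapsto h(\lambda(c)y)$ has no root, so it is constant. Thus
$h=h\circ\lambda(0)$ on $V$, and hence on its span $\alg^d$. So $h$ involves
only the $y_i$ with $i\in J$. We conclude that $W_+=\{y_i=0:i\in J\}$, and
$\lambda$ is a contraction of $W_+$. The $y_i$ with $i\in J$ are coordinates on
$W_0$. By \eqref{eq:monomial} they have no zero on $\overline{\pi(V)}$, so
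$\pi(V)$ is rigid.

(b) Apply Lemma~\ref{lem:rigid} to $\pi(V)$.

(c) We have $\rho(C)=\rho(M)Q$ and $Q$ is commutative, so $Q_C$ is the identity
component of the centraliser of $\rho(M)$ in $Q$. The differential of $\rho$ is
an $M$-equivariant surjection between the Lie algebras of $G$ and $Q$. Since
$\Ad M$ is semisimple, it maps the fixed space onto the fixed space. These
fixed spaces are the Lie algebras of $T_M$ and $Q_C$.
\end{proof}

We can now characterise the instances that have a solution.

\begin{theorem}\label{thm:criterion}
A reduced instance has a solution if and only if $G$ has an admissible
component $C$, defined over $K$, such that
\begin{enumerate}
\item[(i)] the torus $Q_C$ is unit-generated, and
\item[(ii)] $\Lambda$ contains a regular pair $(M,v)$ with $M\in C$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} By Lemma~\ref{lem:diag} there is a solution $(M,v)$ with
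$\Delta(M,v)\ne0$. Since $V=\overline{H_Mv}$, we have $H_M\subseteq Z_G(M)$ and
$\dim H_M\ge n$. The components of $V$ are the closures of the sets
$M^jH_M^\circ v$, and $M$ permutes them transitively. So the component $C$ that
contains $M$ is admissible and (ii) holds. It is defined over $K$ because it
has a $K$-point.

By Lemma~\ref{lem:regular} we have $H_M^\circ=T_M$. If $m$ is the index of this
torus in $H_M$, then $M^m$ generates it. Hence $\rho(M^m)$ generates $Q_C$. The
eigenvalues of $\rho(M^m)$ are integral over $R$, and by
Lemma~\ref{lem:quotient}(b) a product of positive powers of all of them is $1$.
They are therefore units, which proves (i).

\emph{Sufficiency.} Take $(M,v)$ as in (ii), and let $q\in U(Q_C)$ generate
$Q_C$. The torus $T=T_M$ is defined over $K$. Let $L$ be a finite Galois
extension that splits it. We first construct a generator $z\in T(K)$ of $T$
with $z\equiv1\pmod N$.

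Put $T_+=(T\cap\ker\rho)^\circ$, and let $\lambda$ be a contraction of $W_+$ in
$T$. Multiply a basis of the cocharacter group of $T_+$ by a high power of
$\lambda$, and adjoin $\lambda$. This gives cocharacters $\nu_1,\dots,\nu_r$ of
$T_+$ that span its cocharacter group and have nonnegative weights. Take
$\psi\colon Q_C\to T$ and $e$ from Lemma~\ref{lem:tori}(b), and take $D$ for $T$
from Lemma~\ref{lem:tori}(c). Choose distinct primes $\fp_1,\dots,\fp_r$ of $R$
that split completely in $L$ and do not divide $DN$. Choose a prime $\fP_j$ of
$R_L$ above $\fp_j$, and write $\fP_j^h=\alpha_jR_L$, where $h$ is the class
number of $R_L$. Define
\[
 z_0=\psi(q)\prod_{j=1}^r\ \prod_{\sigma\in\Gal(L/K)}\sigma\bigl(\nu_j(\alpha_j)\bigr)
 \ \in\ T(K).
\]

Suppose that $\chi(z_0)=1$ for a character $\chi$ of $T$. The valuation of
$\chi(z_0)$ at $\fP_j$ is $h\langle\chi,\nu_j\rangle$, so $\chi$ is trivial on
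$T_+$. Hence a positive power of $\chi$ equals $\chi'\circ\rho$ for a character
$\chi'$ of $Q_C$. Since $\rho(z_0)=q^e$ and $q$ generates $Q_C$, the character
$\chi'$ is trivial, and so is $\chi$. Thus $z_0$ generates $T$, as do its
positive powers. The eigenvalues of $z_0$ lie in $R_L$ and are coprime to $DN$.
So Lemma~\ref{lem:tori}(c) gives a power $z$ of $z_0$ with $z\equiv1\pmod N$.

Choose $m\ge1$ with $M^m\in T$. Evaluation at $M^m$ and at $z^m$ defines linear
maps $\beta_0,\beta_1\colon X^*(T)\otimes\Q\to L^*\otimes\Q$, and $\beta_1$ is
injective. Hence $\beta_0+k\beta_1$ is injective for all but finitely many $k$.
Fix such a $k\ge1$ and put $M'=Mz^k$. Then $M'^{\,m}=M^mz^{km}$ generates $T$,
so $H_{M'}$ contains $T$ and $M$. As $H_{M'}\subseteq G$,
Lemma~\ref{lem:regular} shows that $(M',v)$ has orbit closure $V$. This pair
lies in $\Lambda$ by \eqref{eq:stable}.
\end{proof}

\begin{example}\label{ex:revisit}
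For the ideal $I_2$ of Example~\ref{ex:pell}, the forms $x\pm\sqrt2y$ and
$z\pm\sqrt2w$ have no zero on $V$, so $W_+=0$ and $G^\circ=Q$. This torus
contains the product of two copies of the norm-one torus of $\Q(\sqrt2)$. It is
therefore diagonal in the four forms above, and since it preserves $V$ it
equals that product. Each $Q_C$ has dimension $2$, so $Q_C=Q$. The group
$\Z[\sqrt2]^*$ has rank $1$, so (i) fails. A rational loop is obtained by
multiplying $x+\sqrt2y$ by $3+2\sqrt2$ and $z+\sqrt2w$ by $(11+6\sqrt2)/7$.
For $I_1$, the independent units $3+2\sqrt2$ and $2+\sqrt3$ are available.

For the ideal $I_3$ of Example~\ref{ex:34}, a matrix in an admissible component
swaps the two conics, so it negates the form $x^2-34y^2$. Its first column then
solves $x^2-34y^2=-1$. This equation has no integer solution, because the
fundamental unit $35+6\sqrt{34}$ has norm $1$. Here (ii) fails.
\end{example}

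\subsection*{Step 4: Integral regular pairs}
Condition (i) is decidable by Lemma~\ref{lem:tori}(a). Condition (ii) is a
system of polynomial equations and inequations over $R$. We decide it with the
following result, whose proof occupies Section~\ref{sec:points}.

\begin{theorem}\label{thm:points}
Let $\cG\subseteq\GL(E)$ be a connected $K$-group, let $E_+$ be a $\cG$-stable
$K$-subspace, and let $\Phi\colon E\to E/E_+$ be the projection. Let
$X\subseteq E$ be a $\cG$-orbit that is defined over $K$. Assume that
\begin{enumerate}
\item[(H1)] the stabilisers of the points of $X$ are connected,
\item[(H2)] $\cG$ contains a contraction of $E_+$, and
\item[(H3)] $\Phi(X)$ is rigid.
\end{enumerate}
Given these data, a class $\Lambda$ in $E(K)$ and a polynomial $f$ over $K$, one
can decide whether some $x\in X\cap\Lambda$ has $f(x)\ne0$.
\end{theorem}

By Lemma~\ref{lem:regular} and transitivity, every component of $V$ has a dense
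$G^\circ$-orbit, and the stabilisers on this orbit are connected. Every regular
pair over $K$ with $M\in C$ lies in $X=C\times O$, where $O$ is one of these
finitely many orbits and is defined over $K$.

For each such $O$, let $\cG=G^\circ\times G^\circ$ act on
$E=\Mat_d\oplus\alg^d$ by $(g,g')(M,v)=(gM,g'v)$. Put $f=\Delta$ and
$\Phi(M,v)=(\pi M,\pi v)$, and let $E_+=\ker\Phi$. Then $X$ is an orbit and (H1)
holds. If $\lambda$ is a contraction of $W_+$, then $(\lambda,\lambda)$ gives
(H2). For (H3), let $c\mapsto(B(c),b(c))$ be a polynomial map to
$\overline{\Phi(X)}$. Then $b(c)$, and $B(c)y$ for each $y\in V$, lie in
$\overline{\pi(V)}$. They are constant by Lemma~\ref{lem:quotient}(a). Since $V$
spans $\alg^d$, the map $B(c)$ is constant too. So Theorem~\ref{thm:points}
decides (ii).

\subsection*{Output}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Input step, Lemma~\ref{lem:transient}, Theorem~\ref{thm:criterion} and
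Step~4 decide whether a loop with the prescribed residues exists. If one does,
we enumerate the loops that meet the side conditions and compute their
invariant ideals until we find $I$.

Suppose now that $s$ is prescribed; we may assume that $s\in V$. In
Lemma~\ref{lem:transient}, we keep only those sequences with $k\ge1$ that have
$p_0=s$. They are treated as before. For $k=0$ we fix $s$ in the definition of
$\mathcal A$, and obtain a set $\Lambda''\times\{s\}$, where $\Lambda''$ is empty
or a class of matrices. The proofs of Lemma~\ref{lem:diag} and
Theorem~\ref{thm:criterion} use only \eqref{eq:stable} and the integrality of
eigenvalues, so they apply to this set. Condition (ii) is then decided as in
Step~4, with $\cG=G^\circ$, $E=\Mat_d$, $X=C$ and $f=\Delta(\cdot,s)$.
\end{proof}

\section{Integral points on orbits}\label{sec:points}

We prove Theorem~\ref{thm:points} by fibring $X$ over $\Phi(X)$. Unit groups
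reduce the problem to finitely many fibres. On each fibre, the contraction
clears denominators at all but finitely many primes. The remaining conditions
are handled by a theorem of Borovoi.

\begin{theorem}[{\cite[Corollary~2.5]{Borovoi}}]\label{thm:borovoi}
Let $Y$ be a $K$-variety that is a homogeneous space of a connected linear
$K$-group, with connected geometric stabilisers. Let $Z$ be a smooth projective
$K$-variety that contains $Y$ as a dense open subset. Then $Y(K)$ is dense, for
the product topology, in the set of points $(z_w)\in\prod_wZ(K_w)$ with
\[
 \sum_w\inv_w\alpha(z_w)=0\qquad\text{for all }\alpha\in\Br Z .
\]
Here $w$ ranges over all places of $K$.
\end{theorem}

The next lemma turns this into an algorithm. The argument is that of
Poonen~\cite[Remark~5.3]{Poonen}, with local conditions added.

\begin{lemma}\label{lem:local}
Let $Y\subseteq\alg^m$ be an orbit, defined over $K$, of a connected $K$-subgroup
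of $\GL_m$, with connected stabilisers. Given a class $\Lambda$ in $K^m$ and a
finite set $\Sigma$ of primes of $R$, one can decide whether
\[
 Y_\Sigma=\{y\in Y(K):y\in\Lambda_\fp\text{ for all }\fp\in\Sigma\}
\]
is empty. If it is not empty, then it is Zariski dense in $Y$.
\end{lemma}

\begin{proof}
If $Y_\Sigma$ is nonempty, enumerating $K^m$ will find a point of it. We
describe a second search, run in parallel, that succeeds exactly when
$Y_\Sigma$ is empty.

Compute a projective resolution $Z$ of the closure of $Y$ in $\mathbb P^m$ that
is an isomorphism over $Y$~\cite{BM}. For $\fp\in\Sigma$, let
$\Omega_\fp\subseteq Z(K_\fp)$ be the preimage of $\Lambda_\fp$. For the other
places put $\Omega_w=Z(K_w)$. The product $\Omega=\prod_w\Omega_w$ is compact
and open. If $Y_\Sigma$ is empty, then by Theorem~\ref{thm:borovoi} every point
of $\Omega$ violates the equation attached to some $\alpha\in\Br Z$. These
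equations define closed sets, so finitely many $\alpha$ suffice.

By Gabber's theorem, every $\alpha$ is represented by an Azumaya algebra. Such
an algebra is given by finite, checkable data: an open cover, multiplication
tables and transition matrices, together with identities that certify them
(see~\cite[Remark~5.3]{Poonen}). Clearing denominators in these data gives a
finite set of places outside which the algebra extends to a projective model of
$Z$. At any other finite place $w$, every point of $Z(K_w)$ extends to the
valuation ring of $K_w$. That ring has trivial Brauer group, so the invariant
at $w$ is zero.

We enumerate the finite lists $\alpha_1,\dots,\alpha_k$ of Azumaya algebras,
where $k\ge0$. For each list we enumerate the finite sets $\Sigma'$ of places
that contain $\Sigma$, the archimedean places, and the exceptional places just
described. For $w\in\Sigma'$ we compute the finite set
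\[
 \Theta_w=\{(\inv_w\alpha_i(z))_{i\le k}:z\in\Omega_w\}\subseteq(\Q/\Z)^k .
\]
This is possible for the following reason. A central simple algebra has a given
invariant exactly when it is isomorphic to the corresponding cyclic algebra.
Hence membership in $\Theta_w$ is a first-order statement about $K_w$ with
constants in $K$, and such statements are decidable~\cite{AK,Tarski}.

The search stops if $0\notin\sum_{w\in\Sigma'}\Theta_w$. In that case $Y_\Sigma$
is empty, by the reciprocity law for $\Br K$. Conversely, suppose that
$Y_\Sigma$ is empty. If some $\Omega_w$ is empty, the search stops once
$\Sigma'$ contains $w$. Otherwise it stops when it reaches the list given by
compactness.

For the last claim, let $y\in Y_\Sigma$. The group is unirational, so it is
dominated by a $K$-rational map $\varphi$ from an affine space. After a
translation, $\varphi(a)=1$ for some $K$-point $a$. The $K$-points $a'$ that are
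close to $a$ at the primes in $\Sigma$ are Zariski dense, and for these points
$\varphi(a')y\in Y_\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
Put $B=\Phi(X)$, and let $E_0$ be its span. Let $\theta\colon\cG\to\GL(E_0)$ be
the induced action, with image $T$ and kernel $P$. By (H3) and
Lemma~\ref{lem:rigid}, $T$ is a torus whose weights satisfy a relation with
positive exponents. A single $T$-orbit spans $E_0$, so the weight spaces are
lines. Take corresponding coordinates $y_1,\dots,y_r$ over a finite Galois
extension $L$ that splits $T$. No $y_j$ vanishes at a point of $B$, and $T$ acts
simply transitively on $B$. Moreover, for some positive integers $a_j$, the
monomial $\prod_jy_j^{a_j}$ takes a constant value in $L^*$ on $B$.

\smallskip\noindent\emph{The base.}
We compute a finite set $F\subseteq B(K)$ such that
$B\cap\Phi(\Lambda)\subseteq U(T)F$. There is a computable $D\ge1$ with
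$Dy_j(b)\in R_L$ for all $j$ and all $b\in B\cap\Phi(\Lambda)$. Since the monomial
is constant, each ideal $Dy_j(b)R_L$ divides a fixed nonzero ideal. So the tuple
of fractional ideals $(y_j(b)R_L)_j$ lies in a computable finite list. If
$b,b'\in B(K)$ have the same tuple, then the unique $t\in T$ with $b'=tb$ is
defined over $K$ and has unit eigenvalues. It therefore suffices to find one
point of $B(K)$ for each tuple in the list that is attained by such a point.

A tuple can be attained only if its ideals are principal, say $\beta_jR_L$. We
then seek $b$ with $y_j(b)=\beta_j\epsilon_j$ and $\epsilon_j\in R_L^*$. The
condition $b\in B$ says that finitely many Laurent monomials in the $y_j(b)$
take prescribed values, one monomial for each element of a basis of the
relations among the weights. The Galois group permutes the forms $y_j$ up to
scalars. So $b$ is $K$-rational if and only if it satisfies finitely many known
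equations of the form $\sigma(y_j(b))=c_{\sigma,j}\,y_{j'}(b)$. All these
conditions are inhomogeneous linear equations in the finitely generated abelian
group $(R_L^*)^r$, and we can solve them. This gives $F$.

\smallskip\noindent\emph{Lifting units.}
Take $N$ from (C3), and let $t_1,\dots,t_k$ generate $U(T)$. By
Lemma~\ref{lem:tori}(b) and~(c), there is $\gamma_i\in\cG(K)$ such that
$\theta(\gamma_i)$ is a positive power of $t_i$ and
$\gamma_i^{\pm1}\equiv1\pmod N$. Indeed, a suitable power of $\psi(t_i)$ will do.
We find such elements by search. The group $\Gamma$ that they generate preserves
$X\cap\Lambda$, and $\theta(\Gamma)$ has finite index in $U(T)$. Enlarging $F$ by
means of coset representatives, we may assume that
$B\cap\Phi(\Lambda)\subseteq\theta(\Gamma)F$.

The fibres of $X\to B$ are $P$-orbits, so their irreducible components are
pairwise disjoint $P^\circ$-orbits. A component that is not defined over $K$ has
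no $K$-point. Let $\mathcal Y$ be the finite set of components that are defined
over $K$ and lie over a point of $F$. Then
\begin{equation}\label{eq:cover}
 X\cap\Lambda=\bigcup_{Y\in\mathcal Y}\Gamma\,(Y\cap\Lambda).
\end{equation}

\smallskip\noindent\emph{The fibres.}
Fix $Y\in\mathcal Y$. The stabiliser in $\cG$ of a point of $Y$ lies in $P$. By
(H1) it is connected, so it lies in $P^\circ$. Hence Lemma~\ref{lem:local}
applies to the $P^\circ$-orbit $Y$. By (H2) there is a contraction $\lambda$ of
$E_+$ over $K$, which we find by search. It takes values in $P^\circ$, so it
preserves $Y$. For $y\in Y(K)$ write
\[
 \lambda(c)y=u_0+cu_1+c^2u_2+\cdots,\qquad u_j\in E(K).
\]
The vector $u_0=\lambda(0)y$ depends only on $\Phi(y)$, so it is the same for all
$y\in Y$. Let $\Sigma$ consist of the primes of $R$ at which $u_0$ is not
integral or $\Lambda_\fp$ is not the set of integral vectors. Clearly
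$Y\cap\Lambda\subseteq Y_\Sigma$.

Conversely, let $y\in Y_\Sigma$. There are finitely many primes outside $\Sigma$
at which some $u_j$ is not integral. By the Chinese remainder theorem,
infinitely many nonzero $c\in R$ are as close as we wish to $0$ at those primes
and to $1$ at the primes in $\Sigma$. For such $c$, the point $\lambda(c)y$ lies
in every $\Lambda_\fp$, and hence in $Y\cap\Lambda$. As there are infinitely many
such $c$, the point $y=\lambda(1)y$ lies in the Zariski closure of
$Y\cap\Lambda$. By Lemma~\ref{lem:local}, we can therefore decide whether
$Y\cap\Lambda$ is empty, and if it is not, then it is dense in $Y$.

\smallskip\noindent\emph{The inequation.}
Let $\mathcal F$ be the span of the polynomials $f\circ\gamma$ with
$\gamma\in\Gamma$. They have bounded degree, so we can compute $\mathcal F$ by
applying the $\gamma_i^{\pm1}$ until the dimension stops growing. By
\eqref{eq:cover} and density, $f$ is nonzero at some point of $X\cap\Lambda$ if
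and only if there is $Y\in\mathcal Y$ such that $Y\cap\Lambda\neq\emptyset$ and
$\mathcal F$ does not vanish identically on $Y$. Both conditions are decidable.
\end{proof}

\section{Further results}\label{sec:further}

\subsection{Denominators for Toric Ideals}
The lower bound in Theorem~\ref{thm:toric} uses a theorem of
P\'olya~\cite{Polya}, in the form proved by B\'ezivin~\cite{Bezivin}. It concerns
a linear recurrence sequence $(u_k)$ over a field of characteristic zero whose
terms all lie in a finitely generated multiplicative group. The theorem says
that, for some $m\ge1$, each subsequence $(u_{mk+i})_k$ is eventually a
geometric progression.

\begin{proof}[Proof of Theorem~\ref{thm:toric}]
Put $\ell=\ell(A)$. Let $J$ index the columns of $A$ that lie in the largest
linear subspace of the cone. These columns span that subspace, and they satisfy
a linear relation with positive integer coefficients $a_j$.

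Suppose that $\cR^*$ has rank at least $\ell$, and let $r$ be the rank of $A$. In
the rational row space of $A$, the vectors that vanish on $J$ form a subspace of
dimension $r-\ell$. It contains a vector that is positive outside $J$, because
the largest linear subspace is a face of the cone. So it has a basis
$b_{\ell+1},\dots,b_r$ of nonnegative integer vectors. Complete this with integer
vectors $b_1,\dots,b_\ell$ to a basis of the row space.

Choose multiplicatively independent $\theta_1,\dots,\theta_\ell\in\cR^*$. Let
$\theta_{\ell+1},\dots,\theta_r$ be distinct prime numbers above which these
units have valuation zero. Then $\lambda_j=\prod_i\theta_i^{b_{ij}}$ lies in
$\cR$. All the $\theta_i$ are multiplicatively independent, so the lattice of
multiplicative relations among $\lambda_1,\dots,\lambda_d$ is $\ker A$. The ideal
of relations among the sequences $(\lambda_j^k)_k$ is the ideal of this
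lattice~\cite[Proposition~5]{KZ}, which is $I_A$. So the diagonal loop with
entries $\lambda_j$ and initial vector $(1,\dots,1)$ is as required.

Conversely, suppose that a loop over $\cR$ has $I_A$ as the ideal of relations
among $x_1,\dots,x_d$. We may assume that $\ell\ge1$. The ideal contains
$\prod_{j\in J}x_j^{a_j}-1$. So for $j\in J$, the values $x_j(k)$ form a linear
recurrence sequence in the finitely generated group $\cR^*$. Choose a modulus $m$
that works in the P\'olya--B\'ezivin theorem for all these sequences.

The variety $V(I_A)$ is irreducible and infinite. Hence, for some $i$, the values
of $(x_1,\dots,x_d)$ at the times $mk+i$ with $k$ large are dense in it. At these
times $x_j=\beta_j\theta_j^k$ for $j\in J$, with $\theta_j\in\cR^*$. Select $\ell$
indices in $J$ whose columns are independent. The corresponding coordinates are
algebraically independent on $V(I_A)$. A multiplicative relation among the
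corresponding $\theta_j$ would make a nontrivial Laurent monomial in those
coordinates constant on $V(I_A)$, which is impossible. So $\cR^*$ has rank at
least $\ell$.
\end{proof}

For example, $\ideal{xyz-1}$ has $\ell=2$. It has a loop over $\Z[1/6]$ but none
over $\Z[1/2]$, although its zeros over $\Z[1/2]$ are dense.

\subsection{Affine Preconditions}
Theorem~\ref{thm:main} allows the initial vector to be free, fixed, or subject to
congruences. Affine equations cannot be added to this list.

\begin{proposition}\label{prop:undecidable}
Given a toric ideal $I$ and a system of affine equations over $\Z$, it is
undecidable whether $I$ is the invariant ideal of an integer loop whose initial
vector satisfies the equations.
\end{proposition}

\begin{proof}
Take one program variable for each monomial of degree at most $2$ in
$t_1,\dots,t_k$, and let $I$ be the toric ideal of relations among these
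monomials. Its integer zeros are the vectors of monomials evaluated at points
$a\in\Z^k$. Let $p_1,\dots,p_k$ be distinct primes. Under the affine update
$t_i\leftarrow p_i(t_i-a_i+1)+a_i-1$, the orbit of $a$ is given by
$t_i=p_i^j+a_i-1$, and it is dense in $\alg^k$. This update acts on the monomials
by an integer matrix. So every integer zero of $I$ is the initial vector of an
integer loop with invariant ideal $I$. Affine equations in the program variables
are arbitrary equations of degree at most $2$ in the $t_i$, and the integer
solvability of such systems is undecidable~\cite{Mat}.
\end{proof}

\section{Discussion and Conclusions}\label{sec:conclusion}

\noindent\textbf{Related Works.}
Galuppi and Stanojkovski~\cite{GS} showed that the closure of a cyclic matrix
semigroup consists of isolated points and toric components, and that every toric
variety occurs. Their description underlies our Steps~1 and~2. Their use of
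distinct primes as eigenvalues is the basis of~\cite{KKV}, and we adapt it in
Theorems~\ref{thm:toric} and~\ref{thm:criterion}. Other synthesis procedures
treat a single quadratic equation~\cite{HKKV}, or translate a loop template into
polynomial constraints~\cite{HABK,BMP}.

The closest results to Theorem~\ref{thm:main} are in~\cite{AKSV,AKSVW}. The first
of these papers decides strong synthesis over $\Z$ when a bound on the bit size
of the loop is part of the input. The second recognises orbit closures of
commutative groups over $\alg$, where no arithmetic obstruction arises. The idea
of searching inside the linear symmetry group of a variety appears there, and in
the toricity test of Kahle and Vill~\cite{KV}. The dominance argument in
Lemma~\ref{lem:regular} is the classical one for conjugates of a Cartan subgroup.

On the arithmetic side, Grunewald and Segal~\cite{GrS} decide whether two given
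points lie in one orbit of an arithmetic group. Integral points on homogeneous
spaces and their partial compactifications have been described through the
Brauer--Manin obstruction~\cite{BD,CX}. Our treatment of the base in
Theorem~\ref{thm:points} is the classical method for norm form equations. The
contraction allows us to treat orbits that are not closed, and whose closures may
be singular, using only Borovoi's theorem on rational points.

\smallskip\noindent\textbf{Conclusions and Future Directions.}
Over the integers, weak synthesis of linear loops is undecidable, whereas strong
synthesis is decidable. The difference is that a dense orbit forces the variety
to have many linear symmetries. Theorem~\ref{thm:criterion} isolates the two
arithmetic obstructions that remain: a shortage of units, and the absence of an
integral regular pair.

Theorem~\ref{thm:main} covers loops with a single update, no guard and no
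auxiliary variables. The procedure uses unbounded searches, notably in
Lemma~\ref{lem:local}, and we prove no bound on its running time. An explicit
bound on the size of a smallest integer loop, combined with the bit-bounded
algorithm of~\cite{AKSV}, would supply one.

\begin{thebibliography}{99}

\bibitem{AKSV} R.~Ait El Manssour, G.~Kenison, M.~Shirmohammadi, A.~Varonka.
Simple linear loops: algebraic invariants and applications.
\emph{Proc. ACM Program. Lang.} 9 (POPL), 2025. arXiv:2407.09154.

\bibitem{AKSVW} R.~Ait El Manssour, G.~Kenison, M.~Shirmohammadi, A.~Varonka,
J.~Worrell. Determination problems for orbit closures and matrix groups.
arXiv:2407.04626.

\bibitem{AK} J.~Ax, S.~Kochen. Diophantine problems over local fields II.
\emph{Amer. J. Math.} 87 (1965), 631--648.

\bibitem{BMP} E.~Bayarmagnai, F.~Mohammadi, R.~Pr\'ebet. Beyond affine loops: a
geometric approach to program synthesis. arXiv:2505.00620.

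\bibitem{Bezivin} J.-P.~B\'ezivin. Sur un th\'eor\`eme de G.~P\'olya.
\emph{J. Reine Angew. Math.} 364 (1986), 60--68.

\bibitem{BM} E.~Bierstone, P.~Milman. Canonical desingularization in
characteristic zero by blowing up the maximum strata of a local invariant.
\emph{Invent. Math.} 128 (1997), 207--302.

\bibitem{Borel} A.~Borel. \emph{Linear Algebraic Groups}, 2nd ed. Springer, 1991.

\bibitem{Borovoi} M.~Borovoi. The Brauer--Manin obstructions for homogeneous
spaces with connected or abelian stabilizer.
\emph{J. Reine Angew. Math.} 473 (1996), 181--194.

\bibitem{BD} M.~Borovoi, C.~Demarche. Manin obstruction to strong approximation
for homogeneous spaces. \emph{Comment. Math. Helv.} 88 (2013), 1--54.

\bibitem{CX} Y.~Cao, F.~Xu. Strong approximation with Brauer--Manin obstruction
for groupic varieties. arXiv:1507.04340.

\bibitem{Cohen} H.~Cohen. \emph{Advanced Topics in Computational Number Theory}.
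Springer, 2000.

\bibitem{GS} F.~Galuppi, M.~Stanojkovski. Toric varieties from cyclic matrix
semigroups. \emph{Rend. Istit. Mat. Univ. Trieste} 53 (2021). arXiv:2002.02713.

\bibitem{deGraaf} W.~A.~de Graaf. \emph{Computation with Linear Algebraic Groups}.
CRC Press, 2017.

\bibitem{GrS} F.~Grunewald, D.~Segal. Some general algorithms I: arithmetic
groups. \emph{Ann. of Math.} 112 (1980), 531--583.

\bibitem{HKKV} S.~Hitarth, G.~Kenison, L.~Kov\'acs, A.~Varonka. Linear loop
synthesis for quadratic invariants. \emph{STACS} 2024. arXiv:2310.05120.

\bibitem{HABK} A.~Humenberger, D.~Amrollahi, N.~Bj{\o}rner, L.~Kov\'acs.
Algebra-based reasoning for loop synthesis.
\emph{Formal Aspects Comput.} 34 (2022).

\bibitem{KV} T.~Kahle, J.~Vill. Efficiently deciding if an ideal is toric after a
linear coordinate change. arXiv:2408.14323.

\bibitem{KZ} M.~Kauers, B.~Zimmermann. Computing the algebraic relations of
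C-finite sequences and multisequences.
\emph{J. Symbolic Comput.} 43 (2008), 787--803.

\bibitem{KKV} G.~Kenison, L.~Kov\'acs, A.~Varonka. From polynomial invariants to
linear loops. \emph{ISSAC} 2023. arXiv:2302.06323.

\bibitem{Mat} Yu.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{Polya} G.~P\'olya. Arithmetische Eigenschaften der Reihenentwicklungen
rationaler Funktionen. \emph{J. Reine Angew. Math.} 151 (1921), 1--31.

\bibitem{Poonen} B.~Poonen. Heuristics for the Brauer--Manin obstruction for
curves. \emph{Experiment. Math.} 15 (2006), 415--420. arXiv:math/0507329.

\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and
Geometry}, 2nd ed. University of California Press, 1951.

\end{thebibliography}

\end{document}
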